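# The number of derivatives needed for local completion of variations of nonlinear control systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A solution of the linearized equations along a trajectory of a control system gives a variation that is admissible to first order. We ask how many of its derivatives a pointwise formula must use to make it admissible to order $k$. For smooth single-input systems with uniformly controllable linearization, this number is either zero for all $k$ or of exact order $\log k$. If such a system is affine, has $n\ge3$ states and satisfies a generic bracket condition, the number is $(n-2)\log_2k$, to within $n-2$. For $\dot q=(u,u^2,u^3)$, along inputs with nonvanishing derivative, it is determined exactly by the Fibonacci numbers. At a linearly controllable equilibrium, our single-input bounds also hold for the least dimension of a dynamic feedback that linearizes the system to degree $k$.

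KEY WORDS & PHRASES: *Formally admissible variations, Loss of derivatives, Approximate linearization, Dynamic feedback*

## 1. INTRODUCTION

This paper gives lower bounds, and matching constructions, for the correction of first order variations of a control system by local formulas. The question comes from BUS [1982]. To pass from formal stationarity to stationarity, Bus needs every variation that is admissible to first order in $\varepsilon$ to differ by $O(\varepsilon^2)$ from an admissible one. For the Lagrange problem he achieves this by a pointwise formula (his Proposition 4.2). For analytic affine systems he proposes to cancel the higher powers of $\varepsilon$ at each instant by changing only the input (his Appendix B, formula (B.13)).

Some regularity assumption is needed here, because abnormal curves can be rigid (BRYANT & HSU [1993]). At regular curves a correction exists by the implicit function theorem (see HSU [1992]), but it depends on the whole variation. We determine how far the pointwise method can be carried. Let $r(k)$ be the least number of derivatives that it needs in order to cancel all powers up to $\varepsilon^k$, when both state and input may be corrected. For one input and a uniformly controllable linearization, Theorem 4.2 shows that $r(k)$ vanishes identically or grows logarithmically. It gives the leading constant for generic systems, for all systems with at most three states, and for all affine systems with at most four.

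The obstruction to *exact* formulas of finite order goes back to HILBERT [1912] and CARTAN [1914]. Versions for control systems are due to CHARLET, LÉVINE & MARINO [1989], SLUIS [1993] and ROUCHON [1994]. The closest work on approximate formulas concerns feedback linearization at an equilibrium. KRENER [1984] treated static feedback. KANG & KRENER [1992] removed the quadratic terms of a linearly controllable system by dynamic feedback, and KANG [1994] reached any prescribed degree. OLLIVIER [2022] studies parametrizations of non-flat systems that use more and more derivatives. We know of no earlier determination of the necessary growth in $k$. Section 6 states our result in the language of feedback.

We borrow three tools. Proposition 3.1 is Newton's method with the algebraic inversion of underdetermined operators (GROMOV [1986]). Proposition 3.2 is a quantitative form of the argument of Hilbert, Sluis and Rouchon. The coframe in Section 4 is the infinitesimal Brunovský form of ARANDA-BRICAIRE, MOOG & POMET [1995].

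All data are $C^\infty$, and we work in coordinates. Subscripts $q,u$ denote partial derivatives, and $[X,Y]=Y_qX-X_qY$. For a power series $a$ in $\varepsilon$, $\operatorname{ord}a$ is the least exponent with a nonzero coefficient. Throughout, $k\ge1$.

## 2. THE LOCAL COMPLETION PROBLEM

Consider the system
$$\dot q=f(q,u),\qquad q\in\mathbb R^n,\ u\in\mathbb R^m,\tag{2.1}$$
and a solution $\zeta=(\psi,\nu)$ on a compact interval $I$. A *linearized variation* is a solution $(\eta,\mu)$ of
$$\dot\eta=f_q(\zeta)\eta+f_u(\zeta)\mu .$$

Let $\mu_j$ be a variable standing for the $j$-th derivative of $\mu$. Let $\mathcal A$ be the ring of smooth functions of $t\in I$, $\eta$ and finitely many $\mu_j$. Differentiation along linearized variations is the operator
$$D=\partial_t+(f_q(\zeta)\eta+f_u(\zeta)\mu_0)\,\partial_\eta+\sum_j\mu_{j+1}\partial_{\mu_j}.$$

A *series* is a pair $\Phi=(Q,U)\in\mathcal A[[\varepsilon]]^{n}\times\mathcal A[[\varepsilon]]^{m}$ with constant term $\zeta(t)$. Its *defect* is $DQ-f(Q,U)$, expanded by Taylor's formula. The series is *exact* if its defect is zero. It is *normalized* if the coefficient of $\varepsilon$ is $(\eta,\mu_0)$ and all higher coefficients vanish at $\eta=\mu_0=\mu_1=\dots=0$.

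**DEFINITION 2.1.** A series has *order at most $r$ up to degree $k$* if, modulo $\varepsilon^{k+1}$, $Q$ involves no $\mu_j$ with $j\ge r$ and $U$ involves no $\mu_j$ with $j>r$. A *local completion of degree $k$* is a normalized series with defect $O(\varepsilon^{k+1})$. We write $r(k)$ for the least $r\ge0$ such that some local completion of degree $k$ has order at most $r$ up to degree $k$.

Truncate a completion after $\varepsilon^k$ and substitute a linearized variation. The result is a variation of $\zeta$ that satisfies (2.1) up to $O(\varepsilon^{k+1})$ and equals $\zeta$ outside the support of $(\eta,\mu)$. Conversely, the Taylor series in $\varepsilon$ of any smooth pointwise formula with these properties is a completion, since every finite jet is the jet of a linearized variation. In these terms, when $f_u$ is injective, formula (B.13) of Bus asks for an exact completion of order zero.

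We also use functions of $q$ and finitely many variables $u_0=u,u_1,u_2,\dots$, on which
$$D=f\,\partial_q+\sum_j u_{j+1}\partial_{u_j}.$$
For such functions, "along $\zeta$" means at the points $(\psi(t),\nu(t),\dot\nu(t),\dots)$. The substitution $q=Q$, $u_j=D^jU$ is denoted by $\Phi^*$. It commutes with $D$ when $\Phi$ is exact. Finally, put
$$G_0=f_u,\qquad G_{j+1}=f_qG_j-DG_j.\tag{2.2}$$

## 3. THE PROBLEM WITH ANY NUMBER OF INPUTS

In this section we assume, for some $s$, that $(G_0,\dots,G_s)$ has rank $n$ everywhere along $\zeta$.

**PROPOSITION 3.1.** *A series with defect $O(\varepsilon^{k+1})$ agrees modulo $\varepsilon^{k+1}$ with an exact series, which is normalized if the given series is. Moreover,*
$$r(k)\le(2s+1)\lfloor\log_2k\rfloor+1 .$$

**PROOF.** Let $\Phi$ have defect $E$. Evaluate $f_q,f_u$ at $\Phi$, form the $G_j$ from them by (2.2), and put $\mathcal L(y,z)=Dy-f_qy-f_uz$. We have $\mathcal L(G_jh,0)=G_jDh-G_{j+1}h$ and $\mathcal L(0,h)=-G_0h$. Hence
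$$\mathcal L\Big(\sum_{0\le l<j}G_{j-1-l}D^lh,\ D^jh\Big)=-G_jh.\tag{3.1}$$
The matrix $H=\sum_{j\le s}G_jG_j^T$ is invertible, and $E=\sum_{j\le s}G_jh_j$ with $h_j=G_j^TH^{-1}E$. Summing (3.1) for $h=h_j$ gives $(y,z)$ with $\mathcal L(y,z)=-E$ and $\operatorname{ord}(y,z)\ge\operatorname{ord}E$.

Replacing $\Phi$ by $\Phi+(y,z)$ therefore at least doubles $\operatorname{ord}E$. Iteration converges coefficientwise to an exact series. Normalization is preserved, because the functions vanishing at $\eta=\mu_0=\dots=0$ form a $D$-stable ideal.

Each step raises the highest index of the $\mu_j$ that occur by at most $2s+1$. Starting from $\zeta+\varepsilon(\eta,\mu_0)$, which has defect $O(\varepsilon^2)$, we reach degree $k$ in $\lfloor\log_2k\rfloor$ steps. □

**PROPOSITION 3.2.** *Suppose that at some point of $\zeta$ the matrix $f_u$ is injective and $f_{uu}(\xi,\xi)\notin\operatorname{Im}f_u$ for all $\xi\ne0$. Then $r(k)\ge\lfloor\log_2k\rfloor$.*

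**PROOF.** Shrink $I$ so that the hypothesis holds throughout. Take an exact normalized series of order at most $r$ up to degree $k$. Fix $\xi\neq0$. For $j\ge0$ let $\partial_j$ differentiate in $\mu_j$ in the direction $\xi$, and let $\partial_{-1}$ differentiate in $\eta$ in the direction $f_u(\zeta)\xi$. Then $[\partial_j,D]=\partial_{j-1}$ for $j\ge0$. Put $e_j=\operatorname{ord}\partial_jQ$, so that $e_{-1}=1$.

Applying $\partial_j$ once and twice to $DQ=f(Q,U)$ gives, modulo $\varepsilon^{e_j}$,
$$\partial_{j-1}Q\equiv f_u\partial_jU,\qquad 0\equiv f_{uu}(\partial_jU,\partial_jU)+f_u\partial_j^2U .$$
If $e_j>e_{j-1}$, the first relation gives $\operatorname{ord}\partial_jU=e_{j-1}$. Projecting the second onto the orthogonal complement of $\operatorname{Im}f_u(Q,U)$ then gives $e_j\le2e_{j-1}$. This inequality thus holds in every case, and $k+1\le e_r\le2^{r+1}$. □

Both propositions apply to $\dot q=(u,|u|^2)$ when $\dot\nu$ does not vanish. So logarithmic growth occurs for every $m$. In general these arguments give the wrong constant, and we now turn to finding the right one.

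## 4. THE SINGLE-INPUT PROBLEM

From here on $m=1$, and we assume:

(H) $G_0,\dots,G_{n-1}$ are linearly independent everywhere along $\zeta$.

This is uniform controllability of the linearization in the sense of SILVERMAN & MEADOWS [1967]. At an equilibrium it is Kalman's rank condition.

Define a row vector $\lambda$ by $\lambda G_j=0$ for $j<n-1$ and $\lambda G_{n-1}=1$. Let $D$ act on forms as a derivation commuting with $d$, and put
$$\omega_0=\lambda\,dq,\qquad\omega_j=D^j\omega_0 .$$
With $\lambda_0=\lambda$ and $\lambda_{i+1}=D\lambda_i+\lambda_if_q$, we have
$$D(\lambda_iG_j)=\lambda_{i+1}G_j-\lambda_iG_{j+1},\qquad D(\lambda_i\,dq)=\lambda_{i+1}dq+(\lambda_iG_0)\,du_0 .$$
By induction, $\lambda_iG_j$ is $0$ for $i+j<n-1$ and $1$ for $i+j=n-1$. Thus the forms $\omega_i=\lambda_idq$, $i<n$, span the components of $dq$, and
$$\omega_{n+j}\equiv du_j\pmod{dq,du_0,\dots,du_{j-1}}.$$
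The $\omega_j$ are therefore a basis of the 1-forms, and there is a finite expansion
$$d\omega_0=\omega_0\wedge\sigma+\sum_{1\le i<j}c_{ij}\,\omega_i\wedge\omega_j.\tag{4.1}$$

**DEFINITION 4.1.** Let $S$ be the set of pairs $(i,j)$ for which some partial derivative of $c_{ij}$, of order $\ge0$, is nonzero somewhere along $\zeta$. Let $\gamma_{ij}$ be the least such order. If $S\ne\emptyset$, let $\beta$ be the smallest of the roots $x>1$ of the equations
$$x^{-i}+x^{1-j}=1,\qquad(i,j)\in S .$$

**THEOREM 4.2.** *Let $m=1$ and assume* (H). *If $S=\emptyset$, then $r(k)=0$ for all $k$. Otherwise choose $(i,j)\in S$ with $N=i+j$ maximal. Then the following hold.*

(a) *There is a constant $C$ such that, for all $k$,*
$$i\log_2k-C\ \le\ r(k)\ \le\ \log_\beta k\ \le\ \tfrac{N-1}2\log_2k .$$
*If $\gamma_{ij}=0$, then $r(k)\ge i(\log_2(k+1)-1)$.*

(b) *If $j=i+1$, or if every pair in $S$ has first index $1$, then $r(k)=\log_\beta k+O(1)$.*

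(c) *Suppose that every pair in $S$ has first index $1$ and that $\gamma_{1j}=0$. Define*
$$w_p=1\quad(p\le0),\qquad w_p=w_{p-1}+w_{p+1-j}\quad(p\ge1).\tag{4.2}$$
*Then $r(k)\le r$ if and only if $k<w_{r+1}$.*

We first express the order of a series by means of a single 1-form. On $\mathcal A$, let $d$ be the differential with $t$ held fixed. Let $v_s\in\mathcal A$ be the linear function obtained by applying $\omega_s$, taken along $\zeta$, to $(\eta,\mu_0,\mu_1,\dots)$. For $l\ge-1$, the coordinates $(t,v_0,\dots,v_{n+l})$ can replace $(t,\eta,\mu_0,\dots,\mu_l)$.

For an exact normalized series, $\Phi^*\omega_s=\varepsilon\,dv_s+O(\varepsilon^2)$. It follows that $Dv_s=v_{s+1}$. In particular, linearized variations correspond to arbitrary functions $v_0(t)$. Restricting attention to those that vanish near the end points would therefore not change $r(k)$.

For any exact series write
$$\Omega=\Phi^*\omega_0=\sum_s a_s\,dv_s,\qquad a_s=0\ \text{ for }s<0 .$$
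Each $a_s$ is $O(\varepsilon)$, and only finitely many are nonzero modulo a given power of $\varepsilon$. The coefficient of $dv_s$ in $D^i\Omega$ is
$$(D^i\Omega)_s=\sum_{l=0}^i\binom il D^la_{s-i+l}.\tag{4.3}$$
Since $\Phi^*c_{ij}=0$ for $(i,j)\notin S$, equation (4.1) becomes
$$d\Omega-\Omega\wedge\Phi^*\sigma=\sum_{(i,j)\in S}(\Phi^*c_{ij})\,D^i\Omega\wedge D^j\Omega.\tag{4.4}$$
On the left, the coefficient of $dv_s\wedge dv_{s'}$ is a linear combination of $a_s$, $a_{s'}$ and their derivatives. All our bounds come from comparing it with the coefficient on the right.

**LEMMA 4.3.** *An exact series has order at most $r$ up to degree $k$ if and only if $a_s=O(\varepsilon^{k+1})$ for all $s>r$.*

**PROOF.** Work modulo $\varepsilon^{k+1}$. The condition on the order says that $dQ$ involves only $dv_0,\dots,dv_{n+r-1}$ and $dU$ only $dv_0,\dots,dv_{n+r}$. Now $dQ$ is a combination of the $D^i\Omega$ with $i<n$, and $dU$ of those with $i\le n$. This proves sufficiency.

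Conversely, let $s$ be the largest index with $a_s\not\equiv0$. Then $D^{n-1}\Omega=(\Phi^*\lambda_{n-1})\,dQ$ has coefficient $a_s$ at $dv_{s+n-1}$, so $s\le r$. □

**PROPOSITION 4.4.** *Let $(w_p)_{p\in\mathbb Z}$ be positive, nondecreasing and unbounded, with $w_0=1$. Suppose that*
$$w_p\le w_{p-i}+w_{p+1-j},\qquad w_p\le w_{p+1-i}+w_{p-j}\tag{4.5}$$
*for all $p\ge1$ and $(i,j)\in S$. If $w_{r+1}>k$, then $r(k)\le r$.*

**PROOF.** For each $l\ge2$ we construct an exact normalized series with
$$\operatorname{ord}a_s\ge\min(w_s,l)\quad\text{for all }s.\tag{4.6}$$
The case $l=k+1$ and Lemma 4.3 then give the result. For $l=2$ any exact normalized series will do, as $\Omega=\varepsilon\,dv_0+O(\varepsilon^2)$.

Assume (4.6), and let $p$ be the least index with $w_p>l$. Consider the coefficient of $dv_s\wedge dv_{s'}$ in (4.4) for $p\le s<s'$. The right side consists of multiples of
$$(D^i\Omega)_s(D^j\Omega)_{s'}\quad\text{and}\quad(D^i\Omega)_{s'}(D^j\Omega)_s .$$
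Each factor is $O(\varepsilon)$, so a product is $O(\varepsilon^{l+1})$ if one of its factors is $O(\varepsilon^l)$. Otherwise (4.3), (4.6) and (4.5) show that the product has $\operatorname{ord}\ge w_p>l$. The corresponding coefficient of $\Omega\wedge\Phi^*\sigma$ is also $O(\varepsilon^{l+1})$, because $a_s,a_{s'}=O(\varepsilon^l)$ and $\Phi^*\sigma=O(\varepsilon)$.

Let $a_{s,l}$ be the coefficient of $\varepsilon^l$ in $a_s$. We have shown that $\sum_{s\ge p}a_{s,l}\,dv_s$ is closed in the variables $v_p,v_{p+1},\dots$. Hence
$$h=\int_0^1\sum_{s\ge p}v_s\,a_{s,l}(t,v_0,\dots,v_{p-1},\tau v_p,\tau v_{p+1},\dots)\,d\tau$$
satisfies $\partial h/\partial v_s=a_{s,l}$ for $s\ge p$.

Make the substitution
$$v_s\mapsto v_s-\varepsilon^{l-1}D^sh\qquad(s\ge0)$$
in $\Phi$. It commutes with $D$, so the new series is exact. The new series is normalized because $l\ge2$ and $h$ vanishes at $v=0$. Its 1-form is $\Omega-\varepsilon^l\,dh+O(\varepsilon^{l+1})$, which satisfies (4.6) with $l+1$ in place of $l$. □

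For the lower bounds we need a multiplicative version of $\operatorname{ord}$. Fix a point $P$ in the space of the variables $t,v_0,v_1,\dots$. Let $\operatorname{val}a$ be the least $l$ for which the coefficient of $\varepsilon^l$ in $a$ has a nonzero Taylor series at $P$. Taylor series form an integral domain, so
$$\operatorname{val}(aa')=\operatorname{val}a+\operatorname{val}a'.$$
Also $\operatorname{val}\ge\operatorname{ord}$, and neither $D$ nor $\partial/\partial v_s$ decreases $\operatorname{val}$. Put $\alpha_s=\operatorname{val}a_s$.

In the next two propositions, $(i,j)\in S$ has maximal sum $N$, and $\Phi$ is an exact series of order at most $r$ up to degree $k$ such that
$$\min_s\alpha_s=1,\qquad\gamma:=\operatorname{val}\Phi^*c_{ij}<\infty.\tag{4.7}$$
By Lemma 4.3, $\alpha_s>k$ for $s>r$.

**PROPOSITION 4.5.** *Put $b=2^{1/i}$ and $\Gamma=\gamma b/(b-1)^2$. Then $k+1\le2(1+\Gamma)\,b^r$.*

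**PROOF.** Let $\delta=b+b^{-1}-2$. Then $\delta\Gamma=\gamma$ and $\Gamma\ge\gamma$. Put
$$\theta=\min_{0\le s\le r}(\alpha_s+\Gamma)\,b^{-s},$$
and let $p$ be the largest index at which the minimum is attained. By (4.7), $\theta\le1+\Gamma$. Thus
$$M:=2\alpha_p+\gamma\le2\theta b^p\le2(1+\Gamma)b^r,$$
and it suffices to prove $M>k$. Suppose that $M\le k$, and consider the coefficient of $dv_{p+i}\wedge dv_{p+j}$ in (4.4).

If $p+i\le s\le r$, then $\alpha_s+\Gamma>\theta b^s\ge2(\alpha_p+\Gamma)$, so $\alpha_s>M$. If $s>r$, then $\alpha_s>k\ge M$. The coefficient on the left therefore has $\operatorname{val}>M$.

Extend the $c_{i'j'}$ antisymmetrically. By (4.3), the coefficient on the right is a sum of terms
$$\binom{i'}l\binom{j'}{l'}(\Phi^*c_{i'j'})\,(D^la_{p+x})\,(D^{l'}a_{p+x'}),\qquad x=i-i'+l,\quad x'=j-j'+l',$$
over ordered pairs with $i'+j'\le N$. Thus $x+x'\ge0$. We have $x=x'=0$ only when $l=l'=0$ and $(i',j')=(i,j)$. That term is $(\Phi^*c_{ij})a_p^2$, and it has $\operatorname{val}=M$.

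Consider any other term. It vanishes if $p+x$ or $p+x'$ is negative, and it has $\operatorname{val}>k\ge M$ if one of them exceeds $r$. Otherwise we use
$$b^x+b^{x'}\ge b+b^{-1}=2+\delta,$$
which holds for integers with $x+x'\ge0$ that are not both zero. It gives
$$\alpha_{p+x}+\alpha_{p+x'}\ge(2+\delta)(\alpha_p+\Gamma)-2\Gamma=M+\delta\alpha_p>M .$$
So the coefficient on the right has $\operatorname{val}=M$, a contradiction. □

**PROPOSITION 4.6.** *If every pair in $S$ has first index $1$, then $k+1\le(1+(j-1)\gamma)\,w_{r+1}$, with $w$ as in* (4.2).

**PROOF.** Put $K=(j-1)\gamma$ and $\bar\alpha_p=\min_{s\ge p}\alpha_s$, so that $\bar\alpha_p=1$ for $p\le0$. We claim that
$$\bar\alpha_p\le\bar\alpha_{p-1}+\bar\alpha_{p+1-j}+K\qquad(p\ge1).\tag{4.8}$$
Induction then gives $\bar\alpha_p+K\le(1+K)w_p$, and the result follows from $\bar\alpha_{r+1}\ge k+1$.

Suppose that (4.8) fails at $p$. Let $z$ be the largest minimizer of $\alpha_s-\gamma s$ on $p+1-j\le s\le p-1$. The value $\bar\alpha_{p+1-j}$ is attained in this range, so
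$$\alpha_z+\gamma\le\bar\alpha_{p+1-j}+K<\bar\alpha_p .$$
Together with the choice of $z$, this gives $\alpha_s>\alpha_z+\gamma$ for every $s>z$.

The right side of (4.4) is $D\Omega\wedge\Theta$, where $\Theta=\sum_{l=2}^j(\Phi^*c_{1l})D^l\Omega$. By (4.3), $\Theta_{z+j}$ equals $(\Phi^*c_{1j})a_z$ plus terms involving $a_s$ with $s>z$. Hence $\operatorname{val}\Theta_{z+j}=\alpha_z+\gamma$. Moreover
$$\operatorname{val}(D\Omega)_p=\operatorname{val}(a_{p-1}+Da_p)=\bar\alpha_{p-1},\qquad\operatorname{val}(D\Omega)_{z+j}\ge\bar\alpha_p,$$
the latter because $z+j>p$. The coefficient of $dv_p\wedge dv_{z+j}$ on the right thus has
$$\operatorname{val}=\bar\alpha_{p-1}+\alpha_z+\gamma<\bar\alpha_p .$$
On the left it has $\operatorname{val}\ge\bar\alpha_p$, a contradiction. □

**PROOF OF THEOREM 4.2.** If $S=\emptyset$, condition (4.5) is void, and we may take $w_1>k$ in Proposition 4.4.

Let $S\ne\emptyset$. The sequence $w_p=\beta^p$ satisfies (4.5), since for $(i',j')\in S$
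$$\beta^{1-i'}+\beta^{-j'}\ge\beta^{-i'}+\beta^{1-j'}\ge1 .$$
Hence $r(k)\le\log_\beta k$. For a pair defining $\beta$, the inequality of the means gives $1\ge2\beta^{-(N-1)/2}$. This is the last inequality in (a).

For the lower bounds, take a completion of least order and make it exact by Proposition 3.1. Then $\alpha_0=1$ for any choice of $P$. The leading term of $\Phi^*c_{ij}$ is $\varepsilon^{\gamma_{ij}}$ times the Taylor term of degree $\gamma_{ij}$ of $c_{ij}$ along $\zeta$, evaluated at $(\eta,\mu_0,\dots)$. Choose $P$ where this function is nonzero. Then (4.7) holds with $\gamma=\gamma_{ij}$, independently of the completion, and Proposition 4.5 proves the rest of (a).

If $j=i+1$, the outer bounds in (a) differ by a constant. If all first indices are $1$, then $\beta^{-1}+\beta^{1-j}=1$. By induction, the sequence (4.2) satisfies $w_p\le\beta^{p+j-2}$ for $p\ge2-j$, so Proposition 4.6 completes (b). This sequence also satisfies (4.5). Propositions 4.4 and 4.6 therefore give (c). □

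## 5. THE GENERIC PROBLEM AND AN EXCEPTIONAL ONE

The extreme coefficient in (4.1) can be computed explicitly. We postpone the calculation to Appendix A.

**PROPOSITION 5.1.** *For $n\ge2$ we have $c_{ij}=0$ when $i+j>2n-1$, and $c_{n-1,n}=\lambda f_{uu}$. If $f=A(q)+uB(q)$ and $n\ge3$, then $c_{ij}=0$ when $i+j>2n-3$, and $c_{n-2,n-1}=-\lambda[B,[A,B]]$.*

**COROLLARY 5.2.** *Let $m=1$ and assume* (H).

(a) *If $n\ge2$, then $r(k)\le(n-1)\log_2k$. If in addition $f_{uu}\notin\operatorname{span}(G_0,\dots,G_{n-2})$ at some point along $\zeta$, then*
$$r(k)\ge(n-1)(\log_2(k+1)-1).$$

(b) *If $f=A+uB$ and $n\ge3$, then $r(k)\le(n-2)\log_2k$. If in addition $[B,[A,B]]\notin\operatorname{span}(G_0,\dots,G_{n-2})$ at some point along $\zeta$, then*
$$r(k)\ge(n-2)(\log_2(k+1)-1).$$

(c) *If $n\le3$, or if $f$ is affine and $n\le4$, then either $r(k)=0$ for all $k$ or $r(k)=\log_\beta k+O(1)$.*

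**PROOF.** Parts (a) and (b) follow from Proposition 5.1 and Theorem 4.2. In (c), $S$ is empty if $n=1$, and otherwise all its pairs have sum at most $5$. So either $(2,3)$ is a pair of maximal sum, or all first indices are $1$. Apply Theorem 4.2. □

For example, (b) applies at the origin to
$$\dot q_1=q_2+q_n^2,\qquad\dot q_l=q_{l+1}\ \ (2\le l<n),\qquad\dot q_n=u,$$
since there $G_l=\partial/\partial q_{n-l}$ and $[B,[A,B]]=-2\,\partial/\partial q_1$. For $n=3$ the bounds give exactly $r(k)=\lfloor\log_2k\rfloor$.

The base $\beta$ need not be a root of $2$.

**COROLLARY 5.3.** *Let $f=(u,u^2,\dots,u^n)$ with $n\ge2$, and suppose that $\dot\nu$ does not vanish on $I$. Then $r(k)\le r$ if and only if $k<w_{r+1}$, where $w$ is given by* (4.2) *with $j=n$. In particular, for $n=3$,*
$$r(k)\le r\iff k<F_{r+3},$$
*where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.*

**PROOF.** We have $G_l\equiv(-u_1)^lf^{(l+1)}(u_0)$ modulo $f',\dots,f^{(l)}$, so (H) holds. Also $\lambda=h\,\ell(u_0)$, where $h$ is a nonvanishing function and $\ell$ annihilates $f',\dots,f^{(n-1)}$. Modulo $\omega_0$,
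$$\omega_1\equiv hu_1\,\ell'dq,\qquad d\omega_0\equiv h\,du_0\wedge\ell'dq\equiv u_1^{-1}du_0\wedge\omega_1 .$$
Since $du_0\equiv\omega_n$ modulo $\omega_0,\dots,\omega_{n-1}$, all pairs in $S$ have the form $(1,l)$ with $l\le n$, and $c_{1n}=-1/u_1$. Apply Theorem 4.2(c). □

Thus, for $n=3$, the orders $0,1,2,3,4,\dots$ reach exactly the degrees $1,2,4,7,12,\dots$.

## 6. THE FEEDBACK LINEARIZATION PROBLEM

Let $m=1$, and let $\zeta=(0,0)$ be an equilibrium with controllable linearization. Consider a compensator
$$\dot z=Z(q,z,\tilde u),\qquad u=V(q,z,\tilde u),\qquad z\in\mathbb R^\rho,\ \tilde u\in\mathbb R,$$
with $Z$ and $V$ vanishing at the origin. We say that it *linearizes to degree $k$* if, in some local coordinates $y$ centred at $(q,z)=0$, the closed loop is a controllable linear system up to $O(|(y,\tilde u)|^{k+1})$. Let $\rho(k)$ be the least dimension of such a compensator.

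**COROLLARY 6.1.** *At such an equilibrium, Theorem 4.2 and Corollary 5.2 hold with $\rho(k)$ in place of $r(k)$.*

**PROOF.** *Upper bounds.* At an equilibrium, the constructions in Propositions 3.1 and 4.4 keep the coefficient of $\varepsilon^l$ in $\Phi$ a homogeneous polynomial of degree $l$, independent of $t$. Take a series of order at most $r$ so constructed, truncate it after degree $k$, and put $\varepsilon=1$. Set
$$y=(v_0,\dots,v_{n+r-1}),\qquad z=(v_n,\dots,v_{n+r-1}),\qquad\tilde u=v_{n+r}.$$
The linear part of $Q$ is $\eta$, so $y\mapsto(Q(y),z)$ is a local diffeomorphism. Let $z$ be a chain of integrators driven by $\tilde u$, and put $u=U(y,\tilde u)$. The closed loop is $\dot v_s=v_{s+1}$, $s<n+r$, up to terms of degree above $k$.

*Lower bounds.* Suppose that a compensator of dimension $\rho$ linearizes to degree $k$. A linear change of $y$ and a linear feedback bring the linear part to the form $\dot y_s=y_{s+1}$, $0\le s<n+\rho$, with $y_{n+\rho}=\tilde u$. Express $q$ and $u$ in these variables and put $y_s=\varepsilon v_s$. This gives a series with defect $O(\varepsilon^{k+1})$ and order at most $\rho$. Make it exact by Proposition 3.1.

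This series need not be normalized, so we check (4.7) directly. Since $y\mapsto q$ is a submersion, the coefficient $\Omega_1$ of $\varepsilon$ in $\Omega$ is a nonzero form with constant coefficients. Thus $\min\alpha_s=1$. The forms $D^l\Omega_1$ have distinct highest indices and are therefore independent. Hence the linear terms of $Q,U,DU,\dots$ are independent, and $\operatorname{val}\Phi^*c_{ij}=\gamma_{ij}$ for a suitable $P$. Propositions 4.5 and 4.6 now apply as before. □

## 7. CONCLUSIONS

For one input and under (H), pointwise correction of variations can be carried to any finite degree, and the order needed is zero or of exact order $\log k$. The upper bound $(n-2)\log_2k$ for affine systems with $n\ge3$ is attained, up to $n-2$, as soon as one bracket condition holds at one point of the trajectory.

We have not proved that $r(k)=\log_\beta k+O(1)$ outside the cases of Theorem 4.2(b). In the remaining cases the leading constant is bounded above and below by Theorem 4.2(a). For several inputs we have only the bounds of Section 3.

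## APPENDIX A: PROOF OF PROPOSITION 5.1

Define derivations $e_j$ by $dF=\sum_j(e_jF)\,\omega_j$, and put $X_j=e_jq$. Then $X_j=0$ for $j\ge n$. For $i<n$, the vector $X_i$ is annihilated by $\lambda_0,\dots,\lambda_{i-1}$, and $\lambda_iX_i=1$. Hence
$$X_i\in G_{n-1-i}+\operatorname{span}(G_0,\dots,G_{n-2-i}).\tag{A.1}$$
From $d\omega_0=d\lambda\wedge dq$ and the constancy of $\lambda G_l$ we obtain
$$c_{ij}=(e_i\lambda)X_j-(e_j\lambda)X_i,\qquad(e_j\lambda)G_l=-\lambda\,e_jG_l\quad(l<n).\tag{A.2}$$

Pairs $i<j<n$ have sum at most $2n-3$, and $c_{ij}=0$ for $n\le i<j$. It remains to consider $i<n\le j$. By (A.1) and (A.2), $c_{ij}$ is then a combination of the $\lambda\,e_jG_l$ with $l\le n-1-i$.

In general $G_l$ depends only on $q,u_0,\dots,u_l$, so $e_jG_l=0$ for $j>n+l$. Thus $c_{ij}=0$ for $i+j>2n-1$. Since $e_nq=0$ and $e_nu_0=1$,
$$c_{n-1,n}=\lambda\,e_nG_0=\lambda f_{uu}.$$

In the affine case, $G_0=B$ and $G_1=-[A,B]$ depend only on $q$. For $l\ge2$, $G_l$ depends only on $q,u_0,\dots,u_{l-2}$. So $e_jG_l=0$ when $j\ge n$ and $j>n+l-2$, and therefore $c_{ij}=0$ for $i+j>2n-3$.

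Finally, $X_{n-1}=G_0$ and $X_{n-2}=G_1+\tau G_0$ for some function $\tau$. By (A.2),
$$c_{n-2,n-1}=-\lambda(G_0)_q(G_1+\tau G_0)+\lambda\big((G_1)_q+\tau(G_0)_q\big)G_0=\lambda[G_0,G_1]=-\lambda[B,[A,B]].\qquad\square$$
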